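# A sharp sampling threshold for third-order tensor completion by nuclear norms of slices

Claude

*Autonomous unpublished manuscript*

**Abstract** Zeng, Jiang and Ng relax the CP rank of a third-order tensor to a weighted sum of nuclear norms of slices, in orthonormal bases that are optimized together with the tensor. We study how many random entries this model needs. Consider an $n\times n\times n$ tensor of fixed CP rank whose factors have inner products of order $\rho=n^{-\gamma}$, $0<\gamma<1$. If three small matrices built from the signs of these inner products are positive definite, then $n^{3/2}\log^6 n$ entries suffice. If one of them is indefinite, there is a sharp threshold at $\theta n^2\sqrt\rho$ entries, and we give a formula for $\theta$. For Gaussian factors this threshold has order $n^{7/4}$, strictly between the sample sizes of the tensor nuclear norm and of unfolding. Replacing the optimal bases by singular vectors can raise the exponent from $3/2$ to $7/4$ already at rank two.

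**Mathematics Subject Classification** 15A69 · 15A83 · 90C26 · 60B20

## 1 Introduction

In tensor completion, the entries of $\mathcal T\in V:=\mathbb R^{n\times n\times n}$ are observed on an index set $\Omega$ and the others are sought. Let $\mathscr P_\Omega$ keep the observed entries and set the rest to zero. Many models have the form

$$\min_{\mathcal X\in V}\ \mathscr F(\mathcal X)\quad\text{s.t.}\quad \mathscr P_\Omega(\mathcal X)=\mathscr P_\Omega(\mathcal T).\tag{1}$$

We say that $\mathscr F$ *recovers* $\mathcal T$ if $\mathcal T$ is the unique solution. For incoherent tensors of bounded rank, the sum of nuclear norms of the unfoldings [7] needs at least of order $n^2$ entries (see [8] and Remark 4.5). The tensor nuclear norm needs only $n^{3/2}$, up to logarithms [11].

Zeng, Jiang and Ng [12] proposed a third choice. They bound the CP rank by the sum of the ranks of the slices after a change of basis, relax ranks to nuclear norms, and require orthonormal bases. For an orthogonal matrix $U=(u_1,\dots,u_n)$, put

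$$\mathscr S_d(\mathcal X,U)=\sum_{k=1}^n\|u_k^T\cdot_d\mathcal X\|_*,\qquad \mathscr N_d(\mathcal X)=\min_U\mathscr S_d(\mathcal X,U),\qquad \mathscr N=\sum_{d=1}^3\alpha_d\mathscr N_d,$$

where $\alpha_d>0$ and $\sum_d\alpha_d=1$. This is the regularizer of [12, (24)] when the initial estimate has full multilinear rank. The minimization over $U$ is difficult, so their algorithm uses left singular vectors of the unfolding $X_{(d)}$. Let $\mathscr H_d(\mathcal X)$ be the value of $\mathscr S_d$ in that basis, with ties broken arbitrarily, and let $\mathscr H=\sum_d\alpha_d\mathscr H_d$.

The good numerical results in [12] are attributed there to the use of slices instead of unfoldings, with reference to [11]. Both $\mathscr N$ and $\mathscr H$ dominate the tensor nuclear norm and agree with it on rank-one tensors, so it is their convex envelope. Do they share its sample size?

One-mode versions of both functions appear in the work of Kong, Lu and Lin [4]. The exact recovery theorems that we know for sums of slice nuclear norms, such as [2, 9], fix the transform before the sample is drawn. We know of no published threshold for the jointly optimized model.

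We answer the question for tensors of fixed CP rank $r$ whose factors have inner products of order $\rho$. The answer depends on three $r\times r$ matrices $K_d$, defined in (8), that record the signs of the inner products.

- If every $K_d$ is positive definite, then $n^{3/2}\log^6n$ entries suffice.
- If some $K_d$ is indefinite, then $\mathscr N$ has a sharp threshold at $\theta n^2\sqrt\rho$ entries, with $\theta>0$ given by (7).
- The same holds for $\mathscr H$ with different matrices $K_d$, except that we only bound its constant from both sides.

The CP test tensors of [12] have Gaussian factors, for which $\rho=n^{-1/2}$. With equal weights, $\alpha_d=1/3$ and $r\ge5$, the probability that $\mathscr N$ recovers them from $m$ entries tends to one **if and only if $m/n^{7/4}\to\infty$**.

The exponent has a short explanation. A competing tensor can reduce the inner products by adding spikes of height $\sqrt\rho$ to a few coordinates of the factors, in the spirit of Naimark dilation. This can lower $\mathscr N$ by an amount of order $\rho$. Repairing the observed entries in the affected slices costs an amount of order $\sqrt\rho\,m/n^2$. Most of the proof shows that no other competitor does better.

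Section 2 studies $\mathscr N$ and $\mathscr H$ near orthogonal tensors. Section 3 gives the random model and the threshold constant. Section 4 proves failure and recovery. Section 5 treats Gaussian factors, and Sect. 6 concludes.

## 2 Nuclear norms of slices

### 2.1 Notation

We write $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_1$ for the Frobenius, spectral, nuclear and entrywise $\ell_1$ norms. The spectral norm of a tensor is its largest inner product with a unit rank-one tensor, and the nuclear norm is the dual norm. As in [12], $M\cdot_d\mathcal X$ is the mode-$d$ product, $(M_1,M_2,M_3)\cdot\mathcal X$ is the product in all three modes, and $F_d(\mathcal X)$ is the span of the mode-$d$ fibers.

We use the following standard facts:

$$\|\mathcal X\|\le\|\mathcal X\|_*\le\mathscr S_d(\mathcal X,U),\qquad \|M\cdot_d\mathcal X\|_*\le\|M\|_2\|\mathcal X\|_*.$$

Also, $\|\mathcal X\|_*\le r\|\mathcal X\|$ if two of the spaces $F_d(\mathcal X)$ have dimension at most $r$.

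Fix $r$ and weights $\lambda_1\ge\dots\ge\lambda_r>0$, and let $\Lambda=\sum_i\lambda_i$. Statements about $\mathscr H$ assume distinct weights. From now on $\mathscr F$ denotes either $\mathscr N$ or $\mathscr H$, and for $i\ne j$

$$\omega_{ij}=\min\{\lambda_i,\lambda_j\}\ \text{ if }\mathscr F=\mathscr N,\qquad \omega_{ij}=\frac{\lambda_i\lambda_j}{|\lambda_i-\lambda_j|}\ \text{ if }\mathscr F=\mathscr H.$$

For $A_1,A_2,A_3\in\mathbb R^{n\times r}$ with columns $a_i,b_i,c_i$, let

$$[\![A_1,A_2,A_3]\!]=\sum_{i=1}^r\lambda_i\,a_i\otimes b_i\otimes c_i,\qquad G_d=A_d^TA_d.$$

Tensors depend on $n$, and statements hold for large $n$. The constants $c,C>0$ do not depend on $n$. Error terms in identities between tensors are measured in the nuclear norm. We call $[\![A_1,A_2,A_3]\!]$ *nearly orthogonal* if every $G_d\to I$. Results stated for mode 1 hold in every mode.

### 2.2 Nearly orthogonal tensors

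For $r\times r$ matrices $L,B,C$, with $B,C$ symmetric, define

$$\Psi(L,B,C)=\sum_{k=1}^r\|BD_kC\|_*,\qquad D_k=\operatorname{diag}(\lambda_1L_{k1},\dots,\lambda_rL_{kr}).$$

If $u_1,\dots,u_r$ span $F_1(\mathcal T)$ and $L_{kj}=\langle u_k,a_j\rangle$, then $\mathscr S_1(\mathcal T,U)=\Psi(L,G_2^{1/2},G_3^{1/2})$. Every $L$ with $L^TL=G_1$ arises in this way.

**Lemma 2.1** *On the ball of radius $\eta$ about $(I,I,I)$, the Lipschitz constant of*
$$\Psi(L,B,C)-\sum_{k,j}\lambda_j|L_{kj}|-\sum_j\lambda_j(B_{jj}+C_{jj})$$
*tends to zero as $\eta\to0$.*

*Proof* We need a simple form of the multiplicative perturbation bound for polar factors (cf. [6]). Let $D$ be diagonal and invertible, let $J=\operatorname{sgn}D$, and let $BDC=QZ$ be the polar decomposition. The matrix
$$M:=C^{-1}Q^TBJ=(C^{-1}ZC^{-1})|D|^{-1}$$
is a product of two positive definite matrices, so its eigenvalues are positive. Hence $\operatorname{tr}M\ge r|\det M|^{1/r}=r-O(\eta)$. Since $M=Q^TJ+O(\eta)$, we get $\|Q-J\|^2=2r-2\operatorname{tr}(Q^TJ)=O(\eta)$, uniformly in $D$.

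The gradient of the nuclear norm at $BDC$ is $Q$. For bounded $D$, the differential of $\|BDC\|_*$ is therefore
$$\operatorname{tr}(J\,dD)+\operatorname{tr}\big(|D|(dB+dC)\big),$$
up to a linear form of norm $O(\sqrt\eta)$. Moreover, $\sum_k|D_k|=\operatorname{diag}(\lambda)+O(\eta)$. So the function in the lemma, which is Lipschitz, has gradient $O(\sqrt\eta)$ almost everywhere on the ball. □

**Lemma 2.2** *Let $\mathcal T$ be nearly orthogonal. Let $\mathcal W=\sum_{i\ne j}w_{ij}\otimes b_i\otimes c_j$ with $w_{ij}\perp F_1(\mathcal T)$, and let $\mathcal R\in\mathbb R^n\otimes F_2(\mathcal T)\otimes F_3(\mathcal T)$. If $\|\mathcal W\|+\|\mathcal R\|\to0$, then*
$$\mathscr N_1(\mathcal T+\mathcal W+\mathcal R)\ge\mathscr N_1(\mathcal T)+c\|\mathcal W\|-C\|\mathcal R\|.$$
*Moreover, an optimal basis for $\mathcal T$ can be ordered and signed so that $u_1,\dots,u_r$ span $F_1(\mathcal T)$ and $L\to I$.*

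*Proof* Let $\mathcal Z=\mathcal T+\mathcal W+\mathcal R$. The choice $L=G_1^{1/2}$ gives $\mathscr N_1(\mathcal T)\le\Lambda+o(1)$, so we may assume $\mathscr N_1(\mathcal Z)\le\Lambda+o(1)$. Let $U$ be optimal for $\mathcal Z$ and put $\tilde L=U^TA_1$. The slices of $\mathcal Z$ are $A_2(D_k+W_k+R_k)A_3^T$, where $D_k=\operatorname{diag}(\lambda_j\tilde L_{kj})_j$ and $W_k$ has zero diagonal.

The nuclear norm of a matrix dominates the $\ell_1$ norm of its diagonal. Thus the vectors $y_j=(\tilde L_{kj}+(R_k)_{jj}/\lambda_j)_{k\le n}$ satisfy $\sum_j\lambda_j\|y_j\|_1\le\Lambda+o(1)$. As $\|y_j\|\to1$, it follows that $\|y_j\|_1\to1$, and then $\|y_j\|_\infty\ge\|y_j\|^2/\|y_j\|_1\to1$. The columns of $\tilde L$ are therefore close to signed coordinate vectors, with distinct positions because $G_1\to I$. After ordering and signing the basis, the top $r\times r$ block $L$ of $\tilde L$ tends to $I$, and
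$$\beta^2:=\sum_{k>r}\big(\|D_k\|^2+\|W_k\|^2\big)\to0.$$

Since $w_{ij}\perp a_l$, we have $\sum_k\tilde L_{kl}W_k=0$ for each $l$. By the Cauchy–Schwarz inequality, $W_k=O(\beta^2)$ for $k\le r$. In particular $\|\mathcal W\|=O(\beta)$.

Also $L^TL=G_1+O(\beta^2)$, so $\hat L=L(L^TL)^{-1/2}G_1^{1/2}$ satisfies $\hat L^T\hat L=G_1$ and $\hat L=L+O(\beta^2)$. Hence the first $r$ slices contribute at least $\mathscr N_1(\mathcal T)-O(\beta^2+\|\mathcal R\|)$. The other slices contribute at least their total Frobenius norm, which is at least $\beta/2-\|\mathcal R\|$. This proves the inequality. For $\mathcal W=\mathcal R=0$ the same estimate forces $\beta=0$. □

We now compute how $\mathscr F$ changes with the Gram matrices. Suppose that

$$G_d=I+\rho\,\Gamma_d+o(\rho),\qquad\rho\to0,\tag{2}$$

where the $\Gamma_d$ are fixed symmetric matrices with no zero entry off the diagonal. Define

$$g_d(\Sigma)=\alpha_d\sum_{i<j}\omega_{ij}\big(|\Gamma_{d,ij}|-|\Gamma_{d,ij}+\Sigma_{ij}|\big)-\frac12\sum_i\lambda_i\Sigma_{ii}.\tag{3}$$

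**Proposition 2.3** *Let $\mathcal T$ satisfy (2). Let the factors of $\mathcal T'$ have Gram matrices $G_d+\Sigma_d$, where $\sigma:=\sum_d\|\Sigma_d\|\to0$. Then*
$$\mathscr F(\mathcal T)-\mathscr F(\mathcal T')=\rho\sum_dg_d(\Sigma_d/\rho)+o(\sigma).$$

*Proof* We first show that every nearly orthogonal tensor satisfies

$$\mathscr F_1(\mathcal T)=\Lambda+\frac12\sum_{d,i}\lambda_i(G_{d,ii}-1)+\sum_{i<j}\omega_{ij}|G_{1,ij}|+o(\eta),\tag{4}$$

where $\eta=\sum_d\|G_d-I\|$. If $L=I+H\to I$ and $L^TL=G_1$, then $H+H^T=G_1-I+o(\|H\|)$. Lemma 2.1 gives

$$\Psi(L,G_2^{1/2},G_3^{1/2})=\Lambda+\frac12\sum_{d,i}\lambda_i(G_{d,ii}-1)+\sum_{i<j}\big(\lambda_j|H_{ij}|+\lambda_i|H_{ji}|\big)+o(\|H\|+\eta).\tag{5}$$

For $\mathscr N$, the upper triangular Cholesky factor of $G_1$ gives "$\le$" in (4). An optimal $L$ tends to $I$ by Lemma 2.2, and comparing (5) with this upper bound shows that $H=O(\eta)$. The inequality $\lambda_j|H_{ij}|+\lambda_i|H_{ji}|\ge\omega_{ij}|H_{ij}+H_{ji}|$ then gives "$\ge$".

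For $\mathscr H$, the matrix $L$ makes $L\operatorname{diag}(\lambda)(G_2\circ G_3)\operatorname{diag}(\lambda)L^T$ diagonal, where $\circ$ is the entrywise product. The weights are distinct, so $L$ is a smooth function of the Gram matrices near $(I,I,I)$. Differentiating there gives

$$dL_{ii}=\tfrac12\,dG_{1,ii},\qquad dL_{ij}=\frac{\lambda_i^2}{\lambda_i^2-\lambda_j^2}\,dG_{1,ij}\quad(i\ne j).\tag{6}$$

Substitution in (5) yields (4).

By passing to subsequences, we may assume that $\sigma\ge c\rho$ or $\sigma=o(\rho)$. In the first case, apply (4) to both tensors in each mode and use $\sum_d\alpha_d=1$. In the second case it suffices to show that
$$\mathscr F_1(\mathcal T')-\mathscr F_1(\mathcal T)=\frac12\sum_{d,i}\lambda_i\Sigma_{d,ii}+\sum_{i<j}\omega_{ij}\operatorname{sgn}(\Gamma_{1,ij})\Sigma_{1,ij}+o(\sigma).$$
For $\mathscr H$ this follows from (6) and Lemma 2.1, since no entry of $L$ changes sign.

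For $\mathscr N$, take an optimal $L$ for $\mathcal T$. By (4) and (5), one of $L_{ij},L_{ji}$ has coefficient $\omega_{ij}$ in (5), has the sign of $\Gamma_{1,ij}$, and has modulus at least $\rho|\Gamma_{1,ij}|/3$. Vary only the diagonal and one such entry for each pair. On these entries the derivative of $L\mapsto L^TL$ is within $o(1)$ of the isomorphism $H\mapsto H+H^T$. By the inverse function theorem, we reach $G_1+\Sigma_1$ by changing them by $\Sigma_{1,ii}/2+o(\sigma)$ and $\Sigma_{1,ij}+o(\sigma)$, respectively. No sign changes, so Lemma 2.1 gives "$\le$". Exchanging $\mathcal T$ and $\mathcal T'$ gives "$\ge$". □

## 3 Model and threshold

Fix $0<\gamma<1$ and let $\rho=n^{-\gamma}$. Let $G_1,G_2,G_3$ be deterministic matrices satisfying (2). Our tensor is
$$\mathcal T=[\![A_1,A_2,A_3]\!],\qquad A_d=\bar A_dG_d^{1/2},$$
where the $\bar A_d$ are independent, uniformly distributed $n\times r$ matrices with orthonormal columns $\bar a_i,\bar b_i,\bar c_i$. Each entry is observed independently with probability $p$, and $m=pn^3$. Enlarging $\Omega$ preserves recovery, so the probability of recovery is nondecreasing in $m$.

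### 3.1 The threshold constant

Let $\xi_i,\zeta_i$ be independent standard normal variables. Define a norm on $\mathbb R^r$ by $\phi(v)=\mathbb E\,|\sum_i\lambda_iv_i\xi_i\zeta_i|$, and put

$$\theta=\max_{1\le d\le3}\ \sup_{q\ge1}\ \sup_{v_1,\dots,v_q\ne0}\frac{g_d\big(\sum_{x=1}^qv_xv_x^T\big)}{\sum_{x=1}^q\phi(v_x)}.\tag{7}$$

Let $\theta^\circ$ be the same quantity with $q=1$. Define symmetric matrices $K_d$ by

$$K_{d,ii}=\lambda_i,\qquad K_{d,ij}=\alpha_d\,\omega_{ij}\operatorname{sgn}\Gamma_{d,ij}\quad(i\ne j).\tag{8}$$

**Lemma 3.1** *We have $0\le\theta^\circ\le\theta<\infty$. Both numbers vanish if every $K_d$ is positive semidefinite. Otherwise both are positive.*

*Proof* For $\Sigma\succeq0$, definition (3) gives

$$g_d(\Sigma)\le-\tfrac12\langle K_d,\Sigma\rangle,\qquad g_d(\Sigma)\le C-c\operatorname{tr}\Sigma,\tag{9}$$

and the first bound is an equality for small $\Sigma$. Thus $g_d(\Sigma)\le C\min\{\operatorname{tr}\Sigma,1\}\le C\sqrt{\operatorname{tr}\Sigma}$, so $\theta<\infty$. The remaining claims follow from the first bound and the choice $\Sigma=vv^T$ with $v$ small. □

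### 3.2 Properties of the sample

Let $P_d$ be the orthogonal projector onto $F_d(\mathcal T)$. Following [11], write $\mathcal X=\sum_{\nu\in\{0,1\}^3}\mathcal X^\nu$, where $\mathcal X^\nu$ is obtained by applying $P_d$ in mode $d$ if $\nu_d=0$, and $P_d^\perp=I-P_d$ if $\nu_d=1$. Let
$$\mathscr Q\mathcal X=\mathcal X^{000}+\mathcal X^{100}+\mathcal X^{010}+\mathcal X^{001}.$$
In the lemmas below, either $m=n^{3/2}\log^6n$, or

$$m=\tau n^2\sqrt\rho,\quad\text{that is,}\quad pn=\tau\sqrt\rho,\qquad\tau>0\text{ fixed}.\tag{10}$$

**Lemma 3.2** *The following hold with probability tending to one.*

(a) *All rows of $\bar A_d$ and $A_d$ have norm $O(\sqrt{\log n/n})$.*

(b) *Each coordinate slice has at most $2pn^2$ observed entries, and each fiber at most $\log n$.*

(c) *The operator $\mathscr R=\mathscr Q-p^{-1}\mathscr Q\mathscr P_\Omega\mathscr Q$ satisfies $\|\mathscr R\|_2^2=O(\log^3n/(pn^2))$.*

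(d) *For all vectors $u,v,w$,*
$$\|(p^{-1}\mathscr P_\Omega-\mathscr I)(u\otimes v\otimes w)\|_2\le Cp^{-1}\log^{3/2}n\ \|u\|_\infty\|v\|_\infty\|w\|_\infty.$$

*Under (10) the following also hold.*

(e) *Uniformly in $x$ and $v\in\mathbb R^r$, and likewise in the other modes,*
$$\sum_{(y,z):(x,y,z)\in\Omega}\Big|\sum_i\lambda_iv_ib_i(y)c_i(z)\Big|=(1+o(1))\,pn\,\phi(v).$$

(f) *Take any two coordinate slices, possibly equal, and an index fixed in neither. Only $O(p^2n^3)$ values of this index occur in more than one observed entry of their union.*

*Proof* Write $\bar A_d=\Xi_d(\Xi_d^T\Xi_d)^{-1/2}$ with $\Xi_d$ standard Gaussian. Then $\bar A_d$ and $A_d$ have the form $n^{-1/2}\Xi_d(I+o(1))$, which gives (a). Part (b) follows from binomial tail bounds.

By (a), $\|\mathscr Q(e_x\otimes e_y\otimes e_z)\|^2=O(\log^2n/n^2)$. So $\mathscr R$ is a sum of independent centered symmetric operators whose norms and total variance are $O(\log^2n/(pn^2))$. The matrix Bernstein inequality [10] gives (c).

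For (d) we use [13, Theorem 2.1]. It states that if a third-order tensor of side $n$ has independent Bernoulli entries with largest mean $p_{\max}\ge c\log n/n$, then with probability at least $1-1/n$ its spectral distance from its mean is at most $C\sqrt{np_{\max}}\log n$. Apply this to the indicator tensor of $\Omega$, bordered to side $n+1$ with one entry of mean $\log n/n$. The centered indicator then has spectral norm $O(\log^{3/2}n)$. Multiplying its modes by $\operatorname{diag}(u)$, $\operatorname{diag}(v)$ and $\operatorname{diag}(w)$ gives (d).

For (e), fix $v$. The average of $|\sum_i\lambda_iv_i\Xi_2(y,i)\Xi_3(z,i)|$ over $(y,z)$ has mean $\phi(v)$ and variance $O(1/n)$. Hence, given the factors, the sum in (e) has mean $(1+o(1))pn\phi(v)$. Its terms are $O(\log n/n)$, and $pn^2\ge\sqrt n$. Bernstein's inequality and a union bound give (e) for all $x$. Both sides are seminorms in $v$, so a finite net argument gives uniformity in $v$.

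In (f), the $n$ values occur more than once independently, each with probability at most $2(pn)^2$. Since $p^2n^3=\tau^2n^{1-\gamma}$, Chernoff's inequality and a union bound apply. □

From now on we argue along an arbitrary sequence of outcomes with these properties. The next lemma uses the least-squares certificate of [1] and a norm of the type used in [3].

**Lemma 3.3** *Uniformly over all $\Delta$ with $\mathscr P_\Omega\Delta=0$, we have $\|\Delta^{000}\|_*\le o(1)\,\|\Delta-\mathscr Q\Delta\|_*$.*

*Proof* Take $\mathcal C=\mathcal C^{000}$ with $\|\mathcal C\|=1$. Put
$$\mathcal Z=(\mathscr I-\mathscr R)^{-1}\mathcal C=\mathcal C+\mathscr R\mathcal C+\mathscr R^2\mathcal Z,\qquad\mathcal Y=p^{-1}\mathscr P_\Omega\mathcal Z.$$
Then $\mathscr Q\mathcal Z=\mathcal Z$ and $\mathscr Q\mathcal Y=\mathcal C$, so
$$0=\langle\mathcal Y,\Delta\rangle=\langle\mathcal C,\Delta\rangle+\langle\mathcal Y-\mathcal Z,\Delta-\mathscr Q\Delta\rangle.$$
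It suffices to show that $\|\mathcal Y-\mathcal Z\|_2=o(1)$.

Let $\|\mathcal X\|_M$ be the infimum of $\sum\|u\|_\infty\|v\|_\infty\|w\|_\infty$ over decompositions $\mathcal X=\sum u\otimes v\otimes w$. By (a),
$$\|(I,P_2,P_3)\cdot\mathcal X\|_M\le\frac{C\log n}{n}\max_{x,i,j}|\langle\mathcal X,e_x\otimes\bar b_i\otimes\bar c_j\rangle|,\qquad\|\mathcal X^{000}\|_M\le C\Big(\frac{\log n}n\Big)^{3/2}\|\mathcal X^{000}\|.$$
The tensor $\mathscr Q\mathcal X$ is the sum of three terms of the first kind, minus $2\mathcal X^{000}$.

For $\mathcal X=p^{-1}\mathscr P_\Omega\mathcal C$, parts (a) and (b) bound the maximum by $Cn^2(\log n/n)^{5/2}$, and (c) gives $\|\mathcal X^{000}\|\le2$. For $\mathcal X=\mathscr R^2\mathcal Z$, part (c) gives $\|\mathcal X\|\le n^{-1/2}$. Therefore $\|\mathcal Z\|_M=O(n^{-3/2}\log^{7/2}n)$. By (d), $\|\mathcal Y-\mathcal Z\|_2=O(n^{3/2}\log^5n/m)=o(1)$. □

## 4 Recovery analysis

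### 4.1 Failure below the threshold

**Theorem 4.1** *Let $m=\tau n^2\sqrt\rho$. Suppose that $\mathscr F=\mathscr N$ and $\tau<\theta$, or that $\mathscr F=\mathscr H$ and $\tau<\theta^\circ$. With probability tending to one, $\mathcal T$ is not a solution of (1).*

*Proof* We may assume that the maximum over $d$ is attained at $d=1$. Choose $v_1,\dots,v_q$ with
$$g:=g_1\Big(\sum_xv_xv_x^T\Big)>\tau\sum_x\phi(v_x),$$
where $q=1$ for $\mathscr H$. Put
$$\mathcal T'=\Big[\!\!\Big[A_1+\sqrt\rho\sum_{x=1}^qe_xv_x^T,\,A_2,\,A_3\Big]\!\!\Big],\qquad\mathcal E=\mathscr P_\Omega(\mathcal T'-\mathcal T),\qquad\mathcal X=\mathcal T'-\mathcal E.$$
Then $\mathcal X$ is feasible. By Lemma 3.2(a) and $\gamma<1$, the first Gram matrix changes by $\rho\sum_xv_xv_x^T+o(\rho)$. Proposition 2.3 and Lemma 3.2(e) give
$$\mathscr F(\mathcal T')=\mathscr F(\mathcal T)-\rho g+o(\rho),\qquad\|\mathcal E\|_1=\tau\rho\sum_x\phi(v_x)+o(\rho).$$
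It remains to prove, for each $d$, that

$$\mathscr F_d(\mathcal X)\le\mathscr F_d(\mathcal T')+\|\mathcal E\|_1+o(\rho).\tag{11}$$

Let $P$ project onto $F_d(\mathcal T')$, and let $J$ be the set of $d$th indices of nonzero entries of $\mathcal E$. For $d=1$ we have $|J|\le q$ and $\|Pe_y\|^2=O(\rho)$ on $J$. For $d=2,3$ we have $|J|\le2qpn^2$ and $\|Pe_y\|^2=O(\log n/n)$. In every case,

$$|J|\max_{y\in J}\|Pe_y\|^2=o(1).\tag{12}$$

*The function $\mathscr N$.* By Lemma 2.2, an optimal basis for $\mathcal T'$ consists of $r$ vectors spanning $F_d(\mathcal T')$ and an arbitrary orthonormal completion. Let $E_J$ have columns $e_y$, $y\in J$, and let $P_J=E_J^TPE_J$. Include in the completion the orthonormal columns of $P^\perp E_J(I-P_J)^{-1/2}$.

In this basis $U$, the first $r$ coordinates of $e_y$, $y\in J$, are $o(1)$. Its other nonzero coordinates form a column of $(I-P_J)^{1/2}$. By (12) the absolute column sums of $P_J$ are $o(1)$, so the binomial series gives $\|U^Te_y\|_1=1+o(1)$. Thus $\mathscr S_d(\mathcal E,U)\le(1+o(1))\|\mathcal E\|_1$, and (11) follows from the triangle inequality for $\mathscr S_d(\cdot,U)$.

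*The function $\mathscr H$.* Here $\mathcal E=e_1\otimes M$. By Lemma 3.2(a) and (b), $\|M\|_2=O(\sqrt\rho\log^2n/n)$. Hence $\|\mathcal E\|\le\sqrt n\|M\|_2=o(\rho)$. Let $u_k$ be the left singular vectors of $X_{(d)}$. The first $r$ of them are within $O(\|E_{(d)}\|_2)=o(\rho)$ of those of $T'_{(d)}$. By (12), their slices contribute $\mathscr H_d(\mathcal T')+o(\rho)$.

For $d=1$ at most one further slice is nonzero, and its nuclear norm is at most $\|\mathcal E\|_1+o(\rho)$. For $d=2,3$ we have $\sum_{k>r}\|u_k^T\cdot_d\mathcal T'\|_*=O(\sqrt n\|M\|_2)=o(\rho)$, and every slice of $\mathcal E$ has rank at most one. Weyl's inequality for singular values therefore gives
$$\sum_{k>r}\|u_k^T\cdot_d\mathcal X\|_*\le\sum_{k>r}\sigma_k(X_{(d)})+o(\rho)\le\|E_{(d)}\|_*+o(\rho)\le\|\mathcal E\|_1+o(\rho).$$
This proves (11). □

### 4.2 Recovery above the threshold

We first show that every competitor is, up to second order, a perturbation of the factors of $\mathcal T$.

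**Lemma 4.2** *Let $\mathcal X=\mathcal T+\Delta\ne\mathcal T$ be feasible, with $\mathscr F(\mathcal X)\le\mathscr F(\mathcal T)$. There are $S_d\in\mathbb R^{n\times r}$ with $P_dS_d=0$ such that $h:=\sum_d\|S_d\|$ satisfies $0<h=O(\sqrt\rho)$ and*

$$\Delta=\mathcal D_1+\mathcal D_2+\mathcal D_3+O(h^2),\tag{13}$$

$$\|\Delta^{111}\|_*\le\rho\sum_dg_d(S_d^TS_d/\rho)+o(h^2).\tag{14}$$

*Here $\mathcal D_d$ is obtained from $[\![A_1,A_2,A_3]\!]$ by replacing $A_d$ with $S_d$.*

*Proof* *Step 1: $\|\Delta\|_*=o(1)$.* By (4), $\|\mathcal X\|_*\le\mathscr F(\mathcal T)=\Lambda+o(1)$. Lemma 3.3 then gives $\Delta^{000}=o(1)$. The tensor $\mathcal C=\sum_i\bar a_i\otimes\bar b_i\otimes\bar c_i$ has spectral norm one, and $\langle\mathcal C,\mathcal X\rangle=\Lambda+o(1)$.

Write $\mathcal X=\sum_k\mu_k\,x_k^1\otimes x_k^2\otimes x_k^3$ with unit vectors, $\mu_k>0$ and $\sum_k\mu_k=\|\mathcal X\|_*$. With $t_k=\max_d\|P_d^\perp x_k^d\|$,
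$$\langle\mathcal C,x_k^1\otimes x_k^2\otimes x_k^3\rangle\le\prod_d\|P_dx_k^d\|\le1-t_k^2/2.$$
Hence $\sum_k\mu_kt_k^2=o(1)$, and $\|\mathcal X-\mathcal X^{000}\|_*\le3\sum_k\mu_kt_k=o(1)$.

*Step 2: the perturbed factors.* Write $\Delta^{100}=\sum_{i,j}w_{ij}\otimes b_i\otimes c_j$, and let $S_1$ have columns $w_{ii}/\lambda_i$. Define $S_2$ and $S_3$ in the same way. Put
$$\mathcal T'=[\![A_1+S_1,A_2+S_2,A_3+S_3]\!],\qquad\mathcal E=\mathcal X-\mathcal T',\qquad e=\|\mathcal E\|_*,\qquad\varepsilon=e+h^2.$$
By Step 1, $h$ and $e$ tend to zero. We have $\mathcal E^{100}=\sum_{i\ne j}w_{ij}\otimes b_i\otimes c_j$, and Lemma 3.3 gives $\mathcal E^{000}=\Delta^{000}=o(\varepsilon)$. Primes will mark the factors and projectors of $\mathcal T'$. Note that $\|P_d'-P_d\|_2=O(h)$.

*Step 3: the cost of $\mathcal E$.* We claim that

$$\mathscr F(\mathcal X)\ge\mathscr F(\mathcal T')+\max\{\|\mathcal E^{111}\|_*,\,ce\}-o(\varepsilon).\tag{15}$$

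Consider $\mathscr N$ first. Every matrix $M$ satisfies $\|M\|_*\ge\|P_2'MP_3'\|_*+\|P_2'^\perp MP_3'^\perp\|_*$. Applying this to each slice gives
$$\mathscr N_1(\mathcal X)\ge\mathscr N_1\big((I,P_2',P_3')\cdot\mathcal X\big)+\|\mathcal E^{011}+\mathcal E^{111}\|_*-O(he).$$
Moreover, $(I,P_2',P_3')\cdot\mathcal X=\mathcal T'+\mathcal W+\mathcal R$, where
$$\mathcal W=\sum_{i\ne j}P_1'^\perp w_{ij}\otimes b_i'\otimes c_j'=\mathcal E^{100}+O(he),\qquad\mathcal R=o(\varepsilon).$$
By Lemma 2.2,
$$\mathscr N_1(\mathcal X)\ge\mathscr N_1(\mathcal T')+c\|\mathcal E^{100}\|_*+\max\{\|\mathcal E^{011}\|_*,\|\mathcal E^{111}\|_*\}-o(\varepsilon).$$
Average over the modes with the weights $\alpha_d>0$. The component $\mathcal E^{111}$ appears in all three bounds, and every component except $\mathcal E^{000}$ appears in at least one. This gives (15).

Now consider $\mathscr H$. Contracting $\mathcal E$ with $b_l'$ and $c_l'$ gives
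$$\sum_{i\ne j}w_{ij}G_{2,il}G_{3,jl}+o(\varepsilon)=o(\varepsilon).$$
Hence $X_{(1)}X_{(1)}^T=T'_{(1)}T'^{\,T}_{(1)}+o(\varepsilon)$. The nonzero eigenvalues of $T'_{(1)}T'^{\,T}_{(1)}$ tend to the distinct numbers $\lambda_i^2$. So the first $r$ left singular vectors of the two unfoldings differ by $o(\varepsilon)$.

Compress the first $r$ slices of $\mathcal X$ by $P_2'$ and $P_3'$. Since $(P_1',P_2',P_3')\cdot\mathcal E=o(\varepsilon)$, these slices contribute at least $\mathscr H_1(\mathcal T')-o(\varepsilon)$. The other slices contribute at least
$$\|P_1'^\perp\cdot_1\mathcal X\|_*-o(\varepsilon)\ge\max_{\nu:\,\nu_1=1}\|\mathcal E^\nu\|_*-o(\varepsilon).$$
Averaging over the modes again gives (15).

*Step 4: conclusion.* The Gram matrices of $\mathcal T'$ are $G_d+S_d^TS_d$. By (15) and Proposition 2.3,
$$\max\{\|\mathcal E^{111}\|_*,\,ce\}\le\rho\sum_dg_d(S_d^TS_d/\rho)+o(e+h^2).$$
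The first bound in (9) now gives $e=O(h^2)$. This proves (13) and shows that $h>0$. The second bound in (9) gives $h^2=O(\rho)$. Finally, $\Delta^{111}=\mathcal E^{111}+O(h^3)$, which proves (14). □

**Theorem 4.3** *Let $\mathscr F$ be $\mathscr N$ or $\mathscr H$. It recovers $\mathcal T$ with probability tending to one in each of the following cases:*

(i) *every $K_d$ is positive definite and $m\ge n^{3/2}\log^6n$;*

(ii) *$m\ge\tau n^2\sqrt\rho$ for a fixed $\tau>\theta$.*

*Proof* By monotonicity we may take $m$ equal to the stated bound. Suppose that a competitor as in Lemma 4.2 exists for infinitely many $n$. In case (i), (9) and (14) give $0\le-ch^2+o(h^2)$, which is impossible.

In case (ii), let $\delta=\min\{\gamma,1-\gamma\}/8$ and $\mathcal D=\sum_d\mathcal D_d$. Denote the rows of $S_d$ by $s_{d,x}\in\mathbb R^r$. Put
$$J_d=\{x:\|s_{d,x}\|\ge hn^{-\delta}\},\qquad\Phi=\sum_d\sum_{x\in J_d}\phi(s_{d,x}).$$
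Then $|J_d|\le n^{2\delta}$. Call the mode-$d$ coordinate slices indexed by $J_d$ *heavy*.

*The other rows are negligible.* Let $\mathcal L$ be $\mathcal D_1$ with the slices in $J_1$ set to zero. Then $\mathscr Q\mathcal L=\mathcal L$ and $\langle\mathcal L,\mathcal D\rangle=\|\mathcal L\|^2$. Since $h=O(pn)$, Lemma 3.2(a) and (d) give
$$\|p^{-1}\mathscr P_\Omega\mathcal L\|_2=O(h+n^{-\delta}\log^{5/2}n)=o(1).$$
By (13) and Lemma 3.2(c),
$$0=\langle p^{-1}\mathscr P_\Omega\mathcal L,\Delta\rangle=\|\mathcal L\|^2+o(h^2).$$
The same holds in the other modes, so the rows outside the sets $J_d$ have total Frobenius norm $o(h)$. In particular $\Phi\ge ch$. As $g_d$ is Lipschitz, (14) and (7) give

$$\|\Delta^{111}\|_*\le\rho\sum_dg_d\Big(\rho^{-1}\sum_{x\in J_d}s_{d,x}s_{d,x}^T\Big)+o(h^2)\le(\theta+o(1))\sqrt\rho\,\Phi.\tag{16}$$

*The heavy slices must be repaired.* Call an observed entry $(x,y,z)$ with $x\in J_1$ *isolated* if $y\notin J_2$, $z\notin J_3$, and no other observed entry of any heavy slice has second index $y$ or third index $z$. Define isolated entries of the other heavy slices in the same way. By Lemma 3.2(b) and (f), the number of observed entries of a heavy slice that are not isolated is

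$$O(n^{2\delta}p^2n^3\log n)=o(pn^2/\log n).\tag{17}$$

Let $\mathcal Y$ equal the sign of $\mathcal D_d$ at the isolated entries of the heavy mode-$d$ slices, and zero elsewhere. Each heavy slice contributes a signed partial permutation matrix. Different slices use disjoint index sets in all three modes. Hence $\|\mathcal Y\|_2\le1$.

In each mode $\mathcal Y$ uses $O(n^{2\delta}pn^2)=o(n/\log n)$ indices. By Lemma 3.2(a), $\|P_d\cdot_d\mathcal Y\|_2=o(1)$, and so $\|\mathcal Y-\mathcal Y^{111}\|_2=o(1)$.

Consider the block of $\mathcal Y$ belonging to $x\in J_d$. By Lemma 3.2(a), (e) and (17), its inner product with $\mathcal D_d$ is $(1+o(1))pn\,\phi(s_{d,x})$. Its inner product with $\mathcal D_{d'}$, $d'\ne d$, is bounded by the nuclear norm of the corresponding slice of $\mathcal D_{d'}$, which is $O(h\sqrt{\log n/n})$. By the choice of $\delta$, these cross terms sum to $o(pnh)$. Thus $\langle\mathcal Y,\mathcal D\rangle=(1+o(1))pn\,\Phi$.

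Finally, $\mathcal Y$ is supported on $\Omega$ and $\mathcal D^{111}=0$. So (13) gives
$$0=\langle\mathcal Y,\Delta\rangle=\langle\mathcal Y,\mathcal D\rangle+\langle\mathcal Y,\Delta^{111}\rangle+o(h^2).$$
It follows that $\|\Delta^{111}\|_*\ge(\tau-o(1))\sqrt\rho\,\Phi$, which contradicts (16). □

**Remark 4.4** In [12, (22) and (27)] the bases span only $F_d(\mathcal X)$. This does not change $\mathscr H$. It replaces $\mathscr N$ by a function $\tilde{\mathscr N}\ge\mathscr N$. The two agree at $\mathcal T$ by Lemma 2.2, so Theorem 4.3 holds for $\tilde{\mathscr N}$. They also agree at tensors of full multilinear rank. These are dense in the feasible set, because every slice has at least $n$ unobserved entries. Since $\mathscr N$ is continuous, Theorem 4.1 holds for $\tilde{\mathscr N}$ too.

**Remark 4.5** For $\mathscr N$, the exponent in Theorem 4.3(i) is optimal. Indeed, $\mathscr N(\mathscr P_\Omega\mathcal T)\le\|\mathscr P_\Omega\mathcal T\|_1$, and the mean of the right side is $O(m/n^{3/2})$. Similarly, each unfolding of $\mathscr P_\Omega\mathcal T$ has nuclear norm at most $\sqrt n\|\mathscr P_\Omega\mathcal T\|$, whose mean is $O(\sqrt m/n)$. So the unfolding model fails when $m=o(n^2)$.

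## 5 Gaussian factors

Now let $\mathcal T=[\![\Xi_1,\Xi_2,\Xi_3]\!]$, where the $\Xi_d$ have independent standard normal entries. These are the test tensors of [12, (45)]. Let $\theta$, $\theta^\circ$ and $K_d$ be formed from symmetric matrices $\Gamma_d$ whose entries above the diagonal are independent standard normal variables.

**Theorem 5.1** *Let $\pi_n$ be the probability that $\mathscr F$ recovers $\mathcal T$.*

(i) *If $\mathscr F=\mathscr N$ and $m=\tau n^{7/4}$ with $\tau>0$ fixed, then $\pi_n\to\mathbb P(\theta<\tau)$.*

(ii) *Suppose that some $K_d$ is indefinite for some choice of signs. Then $\pi_n\to1$ if and only if $m/n^{7/4}\to\infty$. If this happens for every choice of signs, then also $\pi_n\to0$ when $m=o(n^{7/4})$.*

(iii) *If all $K_d$ are positive definite for every choice of signs, then $\pi_n\to1$ when $m\ge n^{3/2}\log^6n$.*

*Proof* Scaling does not affect recovery, so take $A_d=\Xi_d/\sqrt n$. Then $A_d=\bar A_dG_d^{1/2}$, with $\bar A_d$ uniform and independent of $G_d$. By the central limit theorem, the matrices $\sqrt n(G_d-I)$ converge jointly in law to matrices $\Gamma_d$ as above. By Skorokhod's representation we may assume almost sure convergence.

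Conditionally on the Gram matrices, Sect. 4 applies with $\gamma=1/2$. Bounded convergence gives (iii). For $m=\tau n^{7/4}$, Fatou's lemma gives
$$\mathbb P(\theta<\tau)\le\liminf\pi_n\le\limsup\pi_n\le\mathbb P(\theta^\circ\le\tau),$$
where $\theta^\circ$ may be replaced by $\theta$ if $\mathscr F=\mathscr N$.

Multiplying all $\Gamma_d$ by $t>0$ multiplies $\theta$ and $\theta^\circ$ by $\sqrt t$. The length of a standard Gaussian vector is independent of its direction and has a positive density on $(0,\infty)$. Hence $\theta$ has no positive atom, which proves (i). Under the hypothesis of (ii), the same fact and Lemma 3.1 give $\mathbb P(\theta^\circ>\tau)>0$ for every $\tau$. Also $\theta<\infty$ always, and under the stronger hypothesis $\theta^\circ>0$ almost surely. Monotonicity in $m$ now proves (ii). □

In the examples, $\alpha_d=1/3$.

**Example 5.2** Let all weights equal one and $\mathscr F=\mathscr N$. Then $K_d$ has unit diagonal and off-diagonal entries $\pm1/3$. It is positive semidefinite exactly when its signs are realized by a system of equiangular lines with cosine $1/3$ [5].

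For $r\le3$ it is always positive definite, so $n^{3/2}\log^6n$ entries suffice. For $r\ge5$, five indices with all signs negative give a principal submatrix with eigenvalue $-1/3$. So Theorem 5.1(ii) applies. Considering disjoint groups of five indices shows that $\mathbb P(\theta>0)\to1$ as $r\to\infty$.

Formula (7) can sometimes be evaluated. Take $r=5$ and $\Gamma_{d,ij}=-1$ for all $i\ne j$, and let $\mathbf 1$ be the all-ones vector. Then $g_d(\mathbf 1\mathbf 1^T)=5/6$ and $\phi(\mathbf 1)=16/(3\pi)$. For $\Sigma=\sum_xv_xv_x^T$, put $t=\sum_x\bar v_x^2$, where $\bar v_x$ is the mean of the entries of $v_x$. Since $\operatorname{tr}\Sigma\ge5t$, (3) and (9) give
$$g_d(\Sigma)\le\min\Big\{\frac{5t}6,\ \frac{10}3-\frac{5t}2\Big\}\le\frac56\sqrt t.$$
Convexity and permutation invariance of $\phi$ give $\sum_x\phi(v_x)\ge\phi(\mathbf 1)\sqrt t$. Hence $\theta=5\pi/32$.

**Example 5.3** Let $r=2$ and $1<\lambda_1/\lambda_2<4/3$. For $\mathscr N$ the matrices $K_d$ are always positive definite. For $\mathscr H$,
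$$\det K_d=\lambda_1\lambda_2\Big(1-\frac{\lambda_1\lambda_2}{9(\lambda_1-\lambda_2)^2}\Big)<0.$$
So, with probability tending to one, optimal bases recover $\mathcal T$ from $n^{3/2}\log^6n$ entries, while singular vectors fail with $o(n^{7/4})$ entries. The values of the two functions at $\mathcal T$ differ only by a factor $1+O(n^{-1/2})$ in probability, by (4).

**Example 5.4** One test family in [12] has $r=10$ and weights $10^2,9^2,\dots,1^2$. Since $100/81<4/3$, Example 5.3 shows that the matrices $K_d$ for $\mathscr H$ are always indefinite. For $\mathscr N$, take all signs negative and $v_i=\lambda_i^{-1/2}$. Then
$$v^TK_dv=10-\frac23\sum_{1\le k<l\le10}\frac kl=-5.$$
For both functions, the probability of recovery therefore tends to one exactly when $m/n^{7/4}\to\infty$.

## 6 Conclusions

On CP tensors with weakly correlated factors, the slice model needs polynomially fewer entries than unfolding. It can also need polynomially more than its own convex envelope. A semidefiniteness test on the signs of the factor inner products identifies when the scale $n^2\sqrt\rho$ is required. For optimal bases we have found the exact threshold at this scale, and for Gaussian factors its limit law.

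The results concern fixed rank and global minimizers of (1). They do not describe the iterates of the algorithm in [12]. For singular vector bases we have only placed the threshold constant between $\theta^\circ$ and $\theta$. When all $K_d$ are positive semidefinite and one is singular, recovery holds for every $\tau>0$, but the exact order of the sample size remains open.
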